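\documentclass[10pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{wn}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{defi}{Definition}

\def\g{\gamma}
\def\e{\varepsilon}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}

\title[Exact asymptotics for Weibull processes]{Exact asymptotics for suprema of canonical Weibull processes with negligible Bernoulli part}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider canonical processes based on independent symmetric r.v.s with tails $\exp(-x^r)$, $r>0$. For an arbitrary finite index set we give a deterministic formula for the expected supremum, which is asymptotically exact whenever the supremum of the Bernoulli process on the same set is of smaller order. For $r\le 1$ the formula is a recursion that splits the set along one coordinate at a time. For $r>1$ it is a majorizing measure integral. In the same regime, a smoothed form of the Gaussian majorizing measure theorem and the subgaussian comparison theorem hold with constant $1+o(1)$.
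\end{abstract}

\maketitle

\section*{Introduction}
Chaining gives the order of magnitude of an expected supremum in terms of the geometry of the index set. It loses numerical factors on the way, so whoever needs the leading term usually has to return to the particular model. We show that for Weibull and Gaussian processes the leading term is also given by a general geometric formula, provided that it comes from the large values of the variables.

Throughout, $T\subset\R^n$ is finite and non-empty, and $X_1,\dots,X_n$ are independent symmetric r.v.s with $\P(|X_i|>x)=\exp(-x^r)$. We write $X_t=\sum_i t_iX_i$ and
\[
S_r(T)=\E\max_{t\in T}X_t,\qquad g(T)=\E\max_{t\in T}\sum_i t_ig_i,\qquad b(T)=\E\max_{t\in T}\sum_i t_i\sigma_i,
\]
where $g_i$ are independent standard Gaussian r.v.s and $\sigma_i$ are independent random signs. The unit ball of $\ell^1$ in $\R^n$ is $B_1^n$, and $\Delta(A)$ is the Euclidean diameter of $A$. For $r>1$ we define $q$ by $\frac1q+\frac1r=1$. The letters $L$, $L(r)$, $L(r,\e)$ denote constants that depend only on the indicated parameters and may change between lines. In proofs we shorten $L(r,\e)$ to $C$. No constant depends on $n$ or $T$.

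\begin{defi}
An increasing sequence $(\A_m)_{m\ge0}$ of partitions of $T$ is admissible if $\A_0=\{T\}$ and $|\A_m|\le2^{2^m}$. With $A_m(t)$ denoting the cell of $\A_m$ that contains $t$, we put
\[
\g_2(T)=\inf_{(\A_m)\text{ admissible}}\ \max_{t\in T}\sum_{m\ge0}2^{m/2}\Delta(A_m(t)).
\]
\end{defi}

We rely on the descriptions of $g(T)$ and $b(T)$ up to constants.

\begin{thm}[Fernique, Talagrand \cite{FER,TAL87}]\label{gauss}
We have $\frac1L\g_2(T)\le g(T)\le L\g_2(T)$.
\end{thm}

\begin{thm}[Bednorz, Lata{\l}a \cite{BL}]\label{bern}
There are finite sets $T_1,T_2\subset\R^n$ such that $T\subset T_1+T_2$, $T_1\subset Lb(T)B_1^n$ and $\g_2(T_2)\le Lb(T)$.
\end{thm}

For $r\ge1$ the order of $S_r(T)$ was found by Talagrand \cite{TAL94}. His theorem was extended in \cite{LAT,LTK}, and recently to all log-concave tails by Hu, Wang and Wu \cite{HWW}. For $r<1$ the usual chaining bound is too large \cite{BOG}, and so is the convex hull bound \cite{HW}. In this range one has the following estimate, which still involves a random permutation.

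\begin{thm}[Bogucki \cite{BOG}]\label{bog}
Let $0<r<2$ and $n\ge2$. For a uniformly distributed permutation $\pi$ put $T_\pi=\{(t_{\pi(k)}(\log\frac nk)^{1/r-1/2})_{k\le n}\mid t\in T\}$. Then
\[
\frac1{L(r)}\E_\pi\g_2(T_\pi)\le S_r(T)\le L(r)\E_\pi\g_2(T_\pi).
\]
\end{thm}

We work with two deterministic functionals.

\begin{defi}
Put $V_r(T)=0$ if $|T|=1$. Otherwise put
\[
V_r(T)=\max\left\{\max(V_r(A'),V_r(A''))+\frac\delta2\int_{|V_r(A')-V_r(A'')|/\delta}^\infty e^{-x^r}dx\right\},
\]
where the outer maximum runs over all coordinates $i$ and non-empty sets $A',A''\subset T$ such that $\delta:=\min_{t\in A''}t_i-\max_{t\in A'}t_i>0$.
\end{defi}

\begin{defi}
Let $r>1$. Put $\psi(x)=x^2$ for $|x|\le1$ and $\psi(x)=|x|^q$ for $|x|\ge1$. For a probability measure $\nu$ on $\R^n$ let
\[
F_u(t,\nu)=-\log\int\exp\Big(-\sum_i\psi\Big(\frac{t_i-s_i}{u}\Big)\Big)\,d\nu(s),
\]
and define
\[
\M_r(T)=\frac1r\,\inf_\nu\,\max_{t\in T}\int_0^\infty F_u(t,\nu)\,du .
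\]
\end{defi}

Let $\Lambda_r=V_r$ for $r\le1$ and $\Lambda_r=\M_r$ for $r>1$. Our main result, Theorem \ref{main}, states that for every $\e>0$
\[
|S_r(T)-\Lambda_r(T)|\le\e S_r(T)+L(r,\e)\,b(T).
\]
By Jensen's inequality $b(T)\le L(r)S_r(T)$, so for fixed $r$ there are two regimes. If $S_r(T)$ is comparable to $b(T)$, the tails play no role in its order. There we make no claim about the leading constant. If $b(T)/S_r(T)\to0$, then $S_r(T)/\Lambda_r(T)\to1$, with no further assumption on the sets. For Gaussian processes with $b(T)/g(T)\to0$ this gives a majorizing measure theorem with constant one. For $r\le1$ and all $T$ it also removes the permutation from Theorem \ref{bog}.

Both functionals have predecessors. The recursion for $V_r$ assigns a size to the separating trees of Mendelson and Vershynin \cite{MV}. The functional $\M_r$ is a variant of the one that is shown in \cite{HWW} to give the right order, see also the rate-distortion integral of Liu \cite{LIU}. In \cite{HWW} the measure lives on $T$, while ours may live anywhere. For instance, for $T=\{e_1,\dots,e_n\}$ the correct bound $\M_r(T)\le(\log n)^{1/r}+L$ is obtained by putting half of the mass at the origin. The earlier results on leading terms that we know of concern special structures, such as generalized random energy models \cite{BK} and some classical combinatorial problems \cite{CLTX}, or sets of $0$--$1$ vectors with logistic weights \cite{BS}. For positive selector processes, Pham \cite{PHAM} proved a sharp form of the covering theorem of Park and Pham \cite{PP}.

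The first section contains the easier inequality for each functional, and examples showing the limits of the result. The second section proves the main theorem. The third collects its consequences.

\section{One-sided bounds}
The expression in braces in the definition of $V_r$ equals
\[
\E\max\big(V_r(A'),\,V_r(A'')+\delta X_1\big).
\]
It is symmetric in the two values of $V_r$, and non-decreasing in each of them and in $\delta$. Clearly $V_r\ge0$, and $V_r(A)\le V_r(T)$ for $A\subset T$.

\begin{thm}\label{Vlow}
For every $r>0$ we have $V_r(T)\le S_r(T)$.
\end{thm}
\begin{proof}
We use induction on $|T|$. Take $i,A',A'',\delta$ as in the definition, and let $c=\max_{A'}t_i$. The function
\[
f_1(x)=\E\big[\max_{A'}X_t\mid X_i=x\big]-cx
\]
is non-increasing and $\E f_1(X_i)=S_r(A')$. The function
\[
f_2(x)=\E\big[\max_{A''}X_t\mid X_i=x\big]-(c+\delta)x
\]
is non-decreasing and $\E f_2(X_i)=S_r(A'')$. Let $B=\{V_r(A'')+\delta X_i>V_r(A')\}$. Two non-decreasing functions of $X_i$ are non-negatively correlated, and $\E X_i=0$. Hence
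\begin{align*}
S_r(T)&\ge\E f_1(X_i)\1_{B^c}+\E f_2(X_i)\1_B+\delta\E X_i\1_B\\
&\ge\P(B^c)S_r(A')+\P(B)S_r(A'')+\delta\E X_i\1_B .
\end{align*}
By the induction hypothesis this is at least $\E\max(V_r(A'),V_r(A'')+\delta X_i)$.
\end{proof}

For $r>1$ we begin with subsets of $B_1^n$. We allow any random vector $Z$ such that
\begin{equation}\label{hypZ}
\E\exp\Big(\theta\sum_{i\in I}|Z_i|^r\Big)\le(1-\theta)^{-|I|}\qquad\text{for all } I\subset\{1,\dots,n\},\ 0<\theta<1 .
\end{equation}
For $Z=(X_i)$ this is an equality.

\begin{thm}\label{Mup}
Let $r>1$, $T\subset B_1^n$ and $\e>0$. If $Z$ satisfies \eqref{hypZ}, then
\[
\E\max_{t\in T}\langle t,Z\rangle\le(1+\e)\M_r(T)+L(r,\e).
\]
\end{thm}

Here and in the later proofs we may assume that $\e$ is small in terms of $r$, and it suffices to obtain the factor $1+L(r)\e$.

\begin{proof}
Put $\theta=(1-\e)^q$ and $\lambda=-\log(1-\theta)$. Choose $K\ge2/\e$ with $(\e K-1)^q\ge\lambda$. A direct computation gives
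\[
r|ax|=\int_0^\infty\min\big(|x|^r,|a/u|^q\big)\,du ,
\]
and the range $u>|a|/K$ contributes at most $C|a|$. So for $t\in T$
\[
r\langle t,Z\rangle\le C+\int_0^1\Phi_u(t)\,du,\qquad \Phi_u(t)=\sum_{i:\,|t_i|\ge Ku}\min\big(|Z_i|^r,|t_i/u|^q\big).
\]
Fix $u$ and $s\in\R^n$. Let $I(s)=\{i\mid|s_i|>\e Ku\}$, $\psi_i=\psi((t_i-s_i)/u)$ and $N_u(t)=|\{i\mid|t_i|\ge u\}|$. If $i\notin I(s)$ and $|t_i|\ge Ku$, then $|t_i-s_i|\ge(1-\e)|t_i|\ge u$, so $\psi_i\ge\theta|t_i/u|^q$. If $i\in I(s)$ and $|t_i|<u$, then $\psi_i\ge\lambda$. Therefore
\[
\theta\Phi_u(t)-\lambda N_u(t)-\sum_i\psi_i\le\theta\sum_{i\in I(s)}|Z_i|^r-\lambda|I(s)|=:G_u(s).
\]
We exponentiate, integrate with respect to an arbitrary $\nu$ and take logarithms:
\[
\theta\Phi_u(t)\le F_u(t,\nu)+\lambda N_u(t)+\log\Big(1+\int e^{G_u}d\nu\Big).
\]
The last term does not depend on $t$, and by \eqref{hypZ} its mean is at most $\log2$. Since $\int_0^1N_u(t)\,du\le1$, we conclude that
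\[
\theta r\,\E\max_{t\in T}\langle t,Z\rangle\le\max_{t\in T}\int_0^\infty F_u(t,\nu)\,du+C.\qedhere
\]
\end{proof}

\subsection{Counter-examples}
Theorem \ref{Vlow} cannot be reversed for $r>1$, even when $b(T)$ is negligible. Let $T$ consist of the indicators of $N$ disjoint blocks of size $m$, where $m$ is fixed and $N\to\infty$. Then $b(T)\le m$. Repeating a coordinate does not change $V_r$, so
\[
V_r(T)=V_r(\{e_1,\dots,e_N\})\le\E\max_{i\le N}X_i=(1+o(1))(\log N)^{1/r}.
\]
All variables of a given block exceed $x>0$ with probability $2^{-m}e^{-mx^r}$. It follows that $S_r(T)\ge(1-o(1))m^{1-1/r}(\log N)^{1/r}$.

The term $b(T)$ cannot in general be dropped. Let $T=\{0,n^{-1/2}(1,\dots,1)\}$ and $n\to\infty$. Then $V_r(T)\to0$, while $S_r(T)\to(\E X_1^2/2\pi)^{1/2}$. For $r=2$ this limit differs from $S_2(\{0,e_1\})=\sqrt\pi/4$, although $\M_2$ is invariant under rotations.

\section{Two-sided bound using the entropy of large coordinates}
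\begin{thm}\label{main}
Let $r>0$. Put $\Lambda_r=V_r$ if $r\le1$ and $\Lambda_r=\M_r$ if $r>1$. Then for every $\e>0$ and every finite non-empty $T\subset\R^n$
\[
|S_r(T)-\Lambda_r(T)|\le\e S_r(T)+L(r,\e)\,b(T).
\]
\end{thm}

The proof has four parts. We first set up a chain, which will only be used to estimate error terms. Next we reverse Theorem \ref{Vlow} for $r\le1$. Then we reverse Theorem \ref{Mup}. Finally we pass from $B_1^n$ to general sets.

We use the following consequence of the contraction principle \cite[Theorem 4.4]{LT}. If $Y$ and $Y'$ have i.i.d.\ symmetric coordinates, and $|Y_1|$ is stochastically dominated by $\alpha|Y_1'|+\beta$ with $\alpha,\beta\ge0$, then
\begin{equation}\label{contr}
\E\max_{t\in T}\langle t,Y\rangle\le\alpha\,\E\max_{t\in T}\langle t,Y'\rangle+\beta\,b(T).
\end{equation}
We also need the entropy $H$, the mutual information $\mathrm I$, the relative entropy $\KL$, and their chain rules \cite{CT}. Recall that $H(Y)\le\E\ell(Y)$ whenever $\sum_ye^{-\ell(y)}\le1$. For any fixed law $R$,
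\begin{equation}\label{golden}
\mathrm I(X;Y\mid W)\le\E\,\KL\big(\mathrm{law}(Y\mid X,W)\,\|\,R\big).
\end{equation}
The entropy of the indicator of an event of probability $p$ is denoted by $\eta(p)$. It satisfies $\eta(p)\le p\log(e/p)$.

\subsection{Chaining at prescribed scales}
\begin{lem}\label{chain}
Let $\g=\g_2(T)>0$, $1<\rho\le2$ and $u_k=\g\rho^{-k}$. There is an increasing sequence $(\B_k)_{k\ge0}$ of partitions of $T$, with $\B_0=\{T\}$ and only singletons for large $k$, and there are numbers $n_k(B)\ge1$, $B\in\B_k$, with the following properties. For each $t\in T$ the sequence $n_k(t):=n_k(B_k(t))$ is non-decreasing, and
\[
\sum_{B\in\B_k}e^{-n_k(B)}\le1,\qquad\Delta(B_k(t))\le u_k\sqrt{n_k(t)},\qquad\sum_{k\ge0}u_kn_k(t)\le L(\rho)\g .
\]
Moreover, let $K\ge1$ and let r.v.s $Z_{k,B}$, vanishing for large $k$, satisfy $\E e^{Z_{k,B}}\le e^{Kn_k(B)}$. Then
\begin{equation}\label{chainbound}
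\E\max_{t\in T}\sum_{k\ge1}u_kZ_{k,B_k(t)}\le L(\rho)K\g .
\end{equation}
\end{lem}
\begin{proof}
Take an admissible sequence with $\sum_m2^{m/2}\Delta(A_m(t))\le2\g$ for all $t$. Let $m_k(t)$ be the least $m$ with $\Delta(A_m(t))\le u_k2^{m/2}$. Put $B_k(t)=A_{m_k(t)}(t)$ and $n_k(t)=2^{m_k(t)+1}$. The function $m_k$ is constant on $B_k(t)$ and non-decreasing in $k$, so we obtain an increasing sequence of partitions. Since $\Delta(T)\le\g$, we have $\B_0=\{T\}$. The partitions $\A_m$ eventually consist of singletons, so the numbers $m_k(t)$ are bounded and the same is true of the partitions $\B_k$.

The first inequality follows from $\sum_m2^{2^m}e^{-2^{m+1}}\le1$, and the second is clear. If $m_k(t)=m\ge1$, then $u_k<2^{-(m-1)/2}\Delta(A_{m-1}(t))$. Hence the sum of $u_kn_k(t)$ over all such $k$ is at most $L(\rho)2^{(m-1)/2}\Delta(A_{m-1}(t))$. The indices with $m_k(t)=0$ contribute at most $L(\rho)\g$. This gives the third inequality. Finally,
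\[
Z_{k,B}\le(K+1)n_k(B)+\log\Big(1+\sum_{B'\in\B_k}e^{Z_{k,B'}-(K+1)n_k(B')}\Big),
\]
and the logarithm has mean at most $\log2$. This yields \eqref{chainbound}.
\end{proof}

We choose a point in each cell, denote by $s^k(t)$ the point chosen in $B_k(t)$, and put $a^k(t)=(s^k(t)-s^{k-1}(t))/u_k$ for $k\ge1$. This vector depends only on $B_k(t)$, and
\begin{equation}\label{incr}
t=s^0+\sum_{k\ge1}u_ka^k(t),\qquad\|a^k(t)\|_2^2\le4n_k(t).
\end{equation}

\subsection{Upper bound for $r\le1$}
The value of the supremum comes from coordinates at which $X_i$ is large and the maximizer is far from its approximation $s^k$. Large values are rare, so the set of these coordinates has large entropy. We hide this set among decoys and ask about its elements one at a time. Each question splits $T$ with a gap, and the convexity of $x^{1/r}$ converts the entropy of the answers into a lower bound for $V_r$.

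\begin{thm}\label{Vup}
For $0<r\le1$ and $\e>0$ we have $S_r(T)\le(1+\e)V_r(T)+L(r,\e)\g_2(T)$.
\end{thm}
\begin{proof}
We may assume that $\g=\g_2(T)>0$. Apply Lemma \ref{chain} with $\rho=1+\e$. For $k<0$ put $u_k=\g\rho^{-k}$, $\B_k=\{T\}$ and $s^k=s^0$. Fix an integer $M=M(r,\e)\ge2/\e$ with $(1+1/M)^{1/r}\le\rho$, and an integer $N>M$. No constant below depends on $N$.

Call a coordinate $i$ \emph{large} if $M\le|X_i|^r<N$. For such $i$ put $h_i=\lfloor|X_i|^r\rfloor$ and $w_i=w(h_i)$, where $w(h)=h^{1/r-1}$. Then
\begin{equation}\label{wh}
w_i\le|X_i|\le\rho h_iw_i .
\end{equation}
Let $\tau=\tau(X)\in T$ maximize $\sum_{i\text{ large}}t_iX_i$, and let $S^N$ be the mean of this maximum. By \eqref{contr} and $b(T)\le Lg(T)\le L\g$,
\begin{equation}\label{trunc}
S_r(T)\le\liminf_{N\to\infty}S^N+C\g .
\end{equation}
Put $d^k=\tau-s^k(\tau)$ and $D_k=\|d^k\|_2^2/u_k^2$. We have $D_k\le n_k(\tau)$ for $k\ge0$ and $D_k\le\g^2/u_k^2$ for $k<0$, so
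\begin{equation}\label{Dsum}
\sum_{k\in\mathbb Z}u_kD_k\le C\g .
\end{equation}
Fix $k_-<0<k_+$ such that $u_{k_-}>\g N^{1/r}$ and $\B_{k_+}$ consists of singletons. For large $i$, let $k_i$ be the least $k\ge k_-$ with $|d^k_i|\ge u_k/w_i$. If there is no such $k$, put $k_i=\infty$ and $u_\infty=0$. A finite $k_i$ lies strictly between $k_-$ and $k_+$.

Let $\Omega=\{1,\dots,n\}\times\{-1,1\}\times\{M,\dots,N-1\}$. For $\xi\subset\Omega$ let $h(\xi)$ be the sum of the third components of its elements. Define
\[
\xi_k=\{(i,\operatorname{sgn}d^k_i,h_i)\mid i\text{ large},\ k_i=k\},\qquad\Sigma=\sum_ku_k\,\E h(\xi_k).
\]

\emph{Step 1: $S^N\le\rho^3\Sigma+C\g$.} We truncate the chain adaptively, in the spirit of \cite{OSS}. For large $i$ and $k\ge1$, let $c_i^k(t)$ be the point of $[-3/w_i,3/w_i]$ nearest to $a_i^k(t)$. If $1\le k<k_i$, then $u_k|a_i^k(\tau)|\le|d_i^k|+|d_i^{k-1}|\le3u_k/w_i$, so $c_i^k(\tau)=a_i^k(\tau)$. If $k_i$ is finite, we also have $|d_i^{k_i-1}|\le\rho u_{k_i}/w_i$. In all cases
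\[
\Big|\tau_i-s^0_i-\sum_{k\ge1}u_kc_i^k(\tau)\Big|\le\frac{\rho u_{k_i}}{w_i}+\sum_{k\ge\max(k_i,1)}u_k|c_i^k(\tau)| .
\]
Now $|c|\le\e^2/w_i+\e^{-2}c^2w_i$ and $\e^2\sum_{k\ge k_i}u_k=\e\rho u_{k_i}$. Together with \eqref{wh} this gives
\begin{equation}\label{pointwise}
(\tau_i-s_i^0)X_i\le\rho^3u_{k_i}h_i+\sum_{k\ge1}u_k\zeta_i^k(\tau),
\end{equation}
where
\[
\zeta_i^k(t)=c_i^k(t)X_i+\e^{-2}c_i^k(t)^2w_i|X_i| .
\]
We set $\zeta_i^k(t)=0$ if $i$ is not large.

Fix $t$ and $k$. The r.v.\ $\zeta=\frac{\e^2}{48}\zeta_i^k(t)$ is a function of $X_i$ alone. Write $a=a_i^k(t)$. From $|c_i^k|\le\min(|a|,3/w_i)$, \eqref{wh} and the symmetry of $X_i$ we get
\[
|\zeta|\le\min\big(|aX_i|,\tfrac12|X_i|^r\big),\qquad\E\zeta\le a^2\E X_i^2 .
\]
The inequality $e^x\le1+x+x^2e^{|x|}$ yields $\E e^\zeta\le1+L(r)a^2$. By independence and \eqref{incr}, we may apply \eqref{chainbound} to $Z_{k,B_k(t)}=\frac{\e^2}{48}\sum_i\zeta_i^k(t)$ with $K=L(r)$. Summing \eqref{pointwise} over large $i$ and taking means completes the step.

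\emph{Step 2: the questions.} Call $(i,\sigma,h)\in\Omega$ \emph{quiet} at level $k$ if $|d_i^k|\le\e u_k/w(h)$. Elements of $\xi_k$ are not quiet. Let $Q_k$ consist of $\xi_k$ and of decoys: each quiet element $(i,\sigma,h)$ is included with probability $e^{-\e h}$. Given $X$, all these choices, at all levels, are independent.

For $k=k_-,\dots,k_+$ in turn, we reveal the cell $B_k(\tau)$, then the set $Q_k$, and then, for the elements of $Q_k$ in a fixed order, whether they belong to $\xi_k$. At each moment let $A\subset T$ be the support of the conditional law of $\tau$. The sets $A$ decrease, so $V_r(A)$ never increases.

Consider a question about $(i,\sigma,h)$ at level $k$, and let $p$ be the conditional probability of a positive answer. The point $s^k(\tau)$ is already known. A positive answer implies $\sigma d_i^k\ge u_k/w(h)$, and a negative one implies $|d_i^k|\le\e u_k/w(h)$. If $0<p<1$, the two resulting sets $A_{\rm yes}$ and $A_{\rm no}$ are therefore separated in coordinate $i$ by at least $\delta=(1-\e)u_k/w(h)$. Define $x_p$ by $\P(X_1>x_p)=p$. By the definition of $V_r$,
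\begin{equation}\label{split}
V_r(A)\ge pV_r(A_{\rm yes})+(1-p)V_r(A_{\rm no})+\delta\,\E X_1\1_{\{X_1>x_p\}} .
\end{equation}
So the conditional mean decrease of $V_r(A)$ is at least $\delta p(\log\frac1{2p})_+^{1/r}$. This holds trivially for $p\in\{0,1\}$, where the expression is read as $0$.

The convex function $x_+^{1/r}$ lies above its tangent at $h$, that is, $x_+^{1/r}\ge w(h)(h+\frac1r(x-h))$. Moreover, $p\log\frac1{2p}\ge\eta(p)-2p\ge\eta(p)-\e ph$. Thus the mean decrease is at least
\[
(1-\e)u_k\Big(ph+\frac1r\big(\eta(p)-(1+\e)ph\big)\Big).
\]
Let $H_k$ be the conditional entropy of $\xi_k$ given everything revealed up to and including $Q_k$. Over the questions of level $k$, the sum of $ph$ has mean $\E h(\xi_k)$, and the sum of $\eta(p)$ has mean $H_k$. Since $V_r\ge0$, we obtain
\begin{equation}\label{Vgain}
V_r(T)\ge(1-\e)\Big(\Sigma+\frac1r\Big(\sum_ku_kH_k-(1+\e)\Sigma\Big)\Big).
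\end{equation}

\emph{Step 3: the entropy of the answers.} Fix $m\in[k_-,k_+]$, and let $\mathcal H_m$ be everything revealed at levels $k\le m$. The sequence $(\xi_k)_{k\le m}$ is a function of $X$, and also of $\mathcal H_m$. Each coordinate occurs in it at most once, and $(i,\sigma,h)$ can occur only if $|X_i|^r\ge h$. Hence each value of this sequence has probability at most $\exp(-\sum_{k\le m}h(\xi_k))$, and
\[
\mathrm I(X;\mathcal H_m)\ge H\big((\xi_k)_{k\le m}\big)\ge\sum_{k\le m}\E h(\xi_k).
\]
We expand the left-hand side by the chain rule. The answers contribute $\sum_{k\le m}H_k$. The cells contribute at most
\[
\sum_{k\le m}H\big(B_k(\tau)\mid B_{k-1}(\tau)\big)=H(B_m(\tau))\le\1_{\{m\ge1\}}\E n_m(\tau).
\]
For $Q_k$ we use \eqref{golden}, where $R$ is the law of a set that contains each $(i,\sigma,h)\in\Omega$ independently with probability $e^{-\e h}\le\frac12$. Given $X$, the relative entropy is a sum over $\Omega$. A quiet element contributes $0$, an element of $\xi_k$ contributes $\e h$, and any other element contributes at most $2e^{-\e h}$. For each $h$, at most $2\e^{-2}w(h)^2D_k$ elements are not quiet. So $Q_k$ contributes at most $\e\E h(\xi_k)+C\E D_k$. Altogether,
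\[
\sum_{k\le m}\big(H_k-(1-\e)\E h(\xi_k)+C\E D_k\big)\ge-\1_{\{m\ge1\}}\E n_m(\tau).
\]
Multiply this by $u_m-u_{m+1}$ for $m<k_+$, by $u_m$ for $m=k_+$, and add up. By Lemma \ref{chain} and \eqref{Dsum}, we get $\sum_ku_kH_k\ge(1-\e)\Sigma-C\g$. Now \eqref{Vgain} gives
\[
V_r(T)\ge(1-\e)(1-2\e/r)\Sigma-C\g .
\]
Together with Step 1 and \eqref{trunc}, this proves the theorem.
\end{proof}

\subsection{Lower bound for $r>1$}
Now $x^{1/r}$ is concave, and it pays to share a given amount of entropy among many coordinates. We need two lemmas. The first is a version of the spread lemma of \cite{ALWZ}. The planting computation in its proof is borrowed from \cite{MNSZ}.

\begin{lem}\label{spread}
Let $\xi$ be a random subset of a finite set $\Omega$, and let $p_x\in(0,1)$, $x\in\Omega$. Suppose that $\P(I\subset\xi)\le p(I):=\prod_{x\in I}p_x$ for all $I\subset\Omega$. Let $\alpha_x\ge2$ be such that $p_x':=p_xe^{\alpha_x}<1$. Then $\xi$ can be coupled with a set $W$, which contains each $x$ independently with probability $p_x'$, so that
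\[
\E\sum_{x\in\xi\setminus W}\alpha_x\le2\,\E|\xi| .
\]
\end{lem}
\begin{proof}
Let $W_0$ be independent of $\xi$ and contain each $x$ independently with probability $p_x$. Put $U=\xi\cup W_0$. The density of the law of $U$ with respect to that of $W_0$ is $f(A)=\sum_{I\subset A}\P(\xi=I)/p(I)$. For a fixed set $J$,
\[
\E f(J\cup W_0)=\sum_I\frac{\P(\xi=I)}{p(I\cap J)}\le\sum_{J'\subset J}\frac{\P(J'\subset\xi)}{p(J')}\le2^{|J|}.
\]
By Jensen's inequality, $\E\log f(U)\le\E|\xi|$.

Order $\Omega$, and let $z_x$ be the conditional probability that $x\in U$, given the trace of $U$ on the earlier elements. By the chain rule, $\E\log f(U)$ is the mean of the sum over $x$ of the relative entropies between the Bernoulli laws with parameters $z_x$ and $p_x$. Each of these is non-negative and at least $z_x\log(z_x/p_x)-z_x$. If $z_x>p'_x$, it is thus at least $z_x\alpha_x/2$. Hence
\[
\E\sum_{x\in U}\alpha_x\1_{\{z_x>p_x'\}}=\E\sum_xz_x\alpha_x\1_{\{z_x>p_x'\}}\le2\,\E|\xi| .
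\]
We build $W$ in the same order, using fresh randomness for each element. If $z_x\le p_x'$, we include $x$ when $x\in U$, and with probability $(p_x'-z_x)/(1-z_x)$ when $x\notin U$. If $z_x>p'_x$, we include $x$ with probability $p'_x$. In both cases $x$ is included with conditional probability $p_x'$ given the past. Every $x\in\xi\setminus W$ belongs to $U$ and has $z_x>p_x'$.
\end{proof}

In the rest of this subsection $0<\e\le1$, $\rho=1+\e$ and $u_k=\rho^{-k}$ for $k\ge0$. For $a\in[-1,1]\setminus\{0\}$, let $\bar a$ be the number of the form $\pm u_m$ that has the sign of $a$ and satisfies $|\bar a|\le|a|<\rho|\bar a|$. We put $\bar0=0$. The second lemma allows us to use a separate variable for each rounded value of a coordinate.

\begin{lem}\label{scales}
Let $r>1$ and $T\subset B_1^n$. Let $Y_{i,v}\ge0$ satisfy $\E\exp(Y_{i,v}^r)\le2$, and let the families $(Y_{i,v})_v$, $i\le n$, be independent. Then
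\[
\E\max_{t\in T}\sum_{i:\,t_i\ne0}|\bar t_i|Y_{i,\bar t_i}\le S_r(T)+9/\e .
\]
\end{lem}
\begin{proof}
Put $Y_{i,0}=0$. We claim that for each $i$ and each $f\colon T\to\R$
\[
\E\max_t\Big(f(t)+|\bar t_i|Y_{i,\bar t_i}-\frac9\e|t_i|\Big)\le\E\max_t\big(f(t)+t_iX_i\big).
\]
The lemma follows by applying this to one coordinate after another, conditionally on the other coordinates.

Let $\tau$ be a maximizer on the left and $a=\tau_i$. Couple $\tau$ with a copy $X$ of $X_i$ so that $a$ is a non-decreasing function of $X$. The right-hand side is at least $\E f(\tau)+\E aX$.

Take $v>0$ with $p_v:=\P(\bar a=v)>0$, and let $G_v=\P(a\ge v)$. On $\{\bar a=v\}$ we have $X_+\ge(\log\frac1{2G_v})_+^{1/r}$ a.s. We apply Jensen's inequality to $\exp(y^r)$, and then use the subadditivity of $x^{1/r}$ and the bound $(\log x)^{1/r}\le x$ for $x\ge1$. This gives
\begin{align*}
\E Y_{i,v}\1_{\{\bar a=v\}}\le p_v\Big(\log\frac2{p_v}\Big)^{1/r}&\le p_v\Big(\log\frac1{2G_v}\Big)_+^{1/r}+4G_v\\
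&\le\E X_+\1_{\{\bar a=v\}}+4G_v .
\end{align*}
Multiply by $v$ and sum. Since the values $v$ form a geometric sequence, $\sum_{v>0}vG_v\le\frac2\e\E a_+$. By monotonicity, $\E a_+X_-\le\E a_+\E X_-\le\E a_+$. Therefore
\[
\E|\bar a|Y_{i,\bar a}\1_{\{a>0\}}\le\E a_+X+\frac9\e\E a_+ .
\]
Adding the symmetric estimate for $a<0$ proves the claim.
\end{proof}

\begin{thm}\label{Mlow}
Let $r>1$, $T\subset B_1^n$ and $\e>0$. Then $\M_r(T)\le(1+\e)S_r(T)+L(r,\e)$.
\end{thm}
\begin{proof}
Write $F(t,\nu)=\int_0^\infty F_u(t,\nu)\,du$. This is a non-negative convex function of $\nu$. So the vectors of $\R^T$ that dominate $(F(t,\nu))_{t\in T}$ for some $\nu$ form a convex subset of the positive orthant. By the separation theorem it suffices to prove the following. For every random point $\tau$ that takes each value in $T$ with positive probability, there is $\nu$ with
\[
\tfrac1r\E F(\tau,\nu)\le(1+L(r)\e)S_r(T)+C .
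\]

\emph{Step 1: selection of coordinates.} Fix an integer $K=K(r,\e)\ge1$ such that
\[
M:=\rho^{qK}\ge2/\e^2,\qquad\sum_{j\ge K}\exp(-\e\rho^{qj})\le1 .
\]
An \emph{item} is a pair $x=(i,v)$ with $i\le n$ and $v=\pm u_m$. It is \emph{active} at step $k$ if $k\ge m+K$. Its price is then $h_k(x)=(|v|/u_k)^q\ge M$, and we put $h_k(I)=\sum_{x\in I}h_k(x)$. Note that
\begin{equation}\label{price}
u_kh_k(x)=|v|\,h_k(x)^{1/r}.
\end{equation}

We define sets of items $J_1,J_2,\dots$, which are functions of $\tau$. Suppose that $J_{<k}=(J_l)_{l<k}$ is defined. Let $P_k$ be the set of items $(i,\bar\tau_i)$ that are active at step $k$ and belong to no earlier $J_l$. Among the finitely many functions $J_k$ of $\tau$ with $J_k\subset P_k$, choose one that minimizes
\[
H(J_k\mid J_{<k})-\E h_k(J_k).
\]
This is an entropic form of passing to a spread link, as in \cite{ALWZ}. Comparison with $J_k=\emptyset$ gives
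\begin{equation}\label{cheap}
H(J_k\mid J_{<k})\le\E h_k(J_k).
\end{equation}
Moreover, for every set $I$ of items active at step $k$,
\begin{equation}\label{link}
\P(I\subset P_k\setminus J_k\mid J_{\le k})\le e^{1-h_k(I)} .
\end{equation}
Indeed, suppose that this probability equals $p>0$ on an atom $B$ of $J_{\le k}$. Add $I$ to $J_k$ on the event $B\cap\{I\subset P_k\setminus J_k\}$. The conditional entropy increases by at most $\P(B)\eta(p)$, and the mean price increases by $\P(B)ph_k(I)$. By minimality, $ph_k(I)\le\eta(p)\le p\log(e/p)$.

Prices tend to infinity and $\tau$ takes finitely many values. So by \eqref{link} each item $(i,\bar\tau_i)$ with $\tau_i\ne0$ is selected at some finite step $k_i$. For $\tau_i=0$ we set $k_i=\infty$. Put
\[
\Sigma=\sum_ku_k\,\E h_k(J_k).
\]

\emph{Step 2: there is $\nu$ with $\E F(\tau,\nu)\le r\rho^q\Sigma+C$.} For $k\ge0$ define a random vector $y^k\in B_1^n$. If $k_i\le k$, let $y^k_i$ be $\tau_i$ rounded towards zero to a multiple of $u_k$. Otherwise let $y_i^k=0$. Let $\nu=\sum_k2^{-k-1}\mathrm{law}(y^k)$. For $u_{k+1}<u\le u_k$, keeping only the atom $y^k$ in the definition of $F_u$ gives
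\[
\E F_u(\tau,\nu)\le k+1+H(y^k)+\E\sum_i\psi\big((\tau_i-y_i^k)/u\big).
\]
If $k_i\le k$, then $|\tau_i|\ge u$ and $|\tau_i-y_i^k|\le2u$. Given $J_{\le k}$, such a coordinate $y_i^k$ has at most $2|\bar\tau_i|/u_k$ possible values. If $k<k_i<\infty$, then $u>u_{k_i}$. Hence
\begin{align*}
\E F_u(\tau,\nu)\le{}&k+1+\E\sum_{i:\,|\tau_i|\ge u}\Big(\log\frac{2|\tau_i|}u+2^q\Big)\\
&+\sum_{l\le k}H(J_l\mid J_{<l})+\E\sum_{i:\,\tau_i\ne0}\psi(\tau_i/u)\1_{\{u>u_{k_i}\}} .
\end{align*}
We integrate over $0<u\le1$. The first line gives at most $C$, as $\|\tau\|_1\le1$. By \eqref{cheap}, the entropies give at most $\Sigma$. For the last sum we use $\frac1{q-1}=r-1$ to get
\[
\int_{u_{k_i}}^\infty\psi(\tau_i/u)\,du\le|\tau_i|+(r-1)\rho^qu_{k_i}h_{k_i}\big((i,\bar\tau_i)\big).
\]
Finally, $\psi(x)\le2^qx^2$ for $|x|\le2$, and $\nu$ is carried by $B_1^n$. So $F_u(\tau,\nu)\le L(r)u^{-2}$ for $u>1$. This completes the step.

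\emph{Step 3: $\Sigma\le(1+L(r)\e)S_r(T)+C$.} Let $\xi_k$ consist of the items of $J_k$ that were already active at step $k-1$. The other items of $J_k$ have price $M$. By \eqref{price}, they contribute at most $M^{1/r}$ to $\Sigma$ in total.

Put $\beta=1-(q+1)\e$. We have $\xi_k\subset P_{k-1}\setminus J_{k-1}$ and $h_{k-1}=\rho^{-q}h_k\ge(1-q\e)h_k$. Since $\e M\ge1$, \eqref{link} gives
\[
\P(I\subset\xi_k\mid J_{<k})\le e^{-\beta h_k(I)}
\]
for every set $I$ of items active at step $k$. We apply Lemma \ref{spread} conditionally on $J_{<k}$, on the set of these items, with $p_x=e^{-\beta h_k(x)}$ and $\alpha_x=\e h_k(x)$. The resulting set $W_k$ is generated from $(J_{<k},\xi_k)$ and fresh randomness. Given $J_{<k}$ and $W_1,\dots,W_{k-1}$, it has a fixed product law. Thus all the events $\{x\in W_k\}$ are independent, with probabilities $e^{-(\beta-\e)h_k(x)}$. Moreover,
\[
\E h_k(\xi_k\setminus W_k)\le\frac2\e\E|\xi_k|\le\frac2{\e M}\E h_k(\xi_k)\le\e\,\E h_k(\xi_k).
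\]

Let $\kappa=\beta-2\e$. For $x=(i,v)$ put $Y_{i,v}=\sup\{(\kappa h_k(x))^{1/r}\mid x\in W_k\}$, where $\sup\emptyset=0$. By the choice of $K$,
\[
\E\exp(Y_{i,v}^r)\le1+\sum_{j\ge K}\exp(-\e\rho^{qj})\le2 .
\]
Each coordinate occurs in at most one $\xi_k$. So \eqref{price} and Lemma \ref{scales} yield
\begin{align*}
\kappa^{1/r}(1-\e)(\Sigma-M^{1/r})&\le\kappa^{1/r}\sum_ku_k\E h_k(\xi_k\cap W_k)\\
&\le\E\sum_{i:\,\tau_i\ne0}|\bar\tau_i|Y_{i,\bar\tau_i}\le S_r(T)+9/\e .
\end{align*}
Steps 2 and 3 give the required measure.
\end{proof}

\subsection{Passing to general sets}
The functional $\M_r$ is monotone, positively homogeneous, and invariant under translations and under $T\mapsto-T$. We have $|x+y|\le\max((1+\e)|x|,(1+1/\e)|y|)$, and so $\psi(x+y)\le\psi((1+\e)x)+\psi((1+1/\e)y)$. Taking the convolution of two measures and changing variables, we obtain
\begin{equation}\label{subadd}
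\M_r(A+B)\le(1+\e)\M_r(A)+(1+1/\e)\M_r(B).
\end{equation}

\begin{lem}\label{reduce}
Let $r>1$. There are finite sets $T',T''$ such that
\[
T\subset T'+T'',\quad T''\subset T-T',\quad T''\subset Lb(T)B_1^n,\quad\M_r(T')\le L(r)b(T).
\]
In addition, $\E\max_{t\in T'}\langle t,Z\rangle\le LKb(T)$ for every $K\ge1$ and every $Z$ such that
\begin{equation}\label{hypK}
\E e^{\langle a,Z\rangle}\le e^{K\|a\|_2^2}\qquad\text{whenever }\|a\|_\infty\le1 .
\end{equation}
\end{lem}
\begin{proof}
Take $T_1,T_2$ from Theorem \ref{bern}. If $T_2$ is a single point, let $T'=T_2$. Otherwise apply Lemma \ref{chain} to $T_2$ with $\rho=2$, so that $\g\le Lb(T)$ and $u_k=\g2^{-k}$. For $t\in T_2$, let $c^k(t)$ be obtained from $a^k(t)$ by replacing each coordinate with the nearest point of $[-1,1]$. Put
\[
y^k(t)=s^0+\sum_{1\le l\le k}u_lc^l(t),\qquad t'=\lim_ky^k(t),\qquad T'=\{t'\mid t\in T_2\}.
\]
By \eqref{incr}, $\|t-t'\|_1\le\sum_ku_k\|a^k(t)\|_2^2\le L\g$. In both cases every point of $T$ is within $\ell^1$ distance $Lb(T)$ of a point of $T'$, and we let $T''$ be the set of the corresponding differences.

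Condition \eqref{hypK} forces $\E Z=0$. So the last assertion follows from \eqref{chainbound} with $Z_{k,B_k(t)}=\langle c^k(t),Z\rangle$.

It remains to bound $\M_r(T')$. There is a probability measure $\nu$, carried by the points $y^k(t)$, with $\nu(\{y^k(t)\})\ge2^{-k-1}e^{-n_k(t)}$. For $u_{k+1}<u\le u_k$ we have $\|t'-y^k(t)\|_\infty\le2u$. By \eqref{incr} and the Cauchy--Schwarz inequality,
\begin{align*}
F_u(t',\nu)&\le k+1+n_k(t)+L(r)\Big(\sum_{l>k}2^{k-l}\sqrt{n_l(t)}\Big)^2\\
&\le k+1+n_k(t)+L(r)\sum_{l>k}2^{3(k-l)/2}n_l(t).
\end{align*}
Hence $\int_0^\g F_u(t',\nu)\,du\le L(r)(\g+\sum_lu_ln_l(t))\le L(r)\g$. Every atom $y$ of $\nu$ satisfies $\|t'-y\|_\infty\le2\g$ and $\|t'-y\|_2\le L\g$. So $F_u(t',\nu)\le L(r)\g^2u^{-2}$ for $u>\g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $r\le1$. The r.v.\ $|g_1|$ is stochastically dominated by $\sqrt2|X_1|^{r/2}\le\alpha|X_1|+L(\alpha)$, for any $\alpha>0$. By Theorem \ref{gauss} and \eqref{contr},
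\begin{equation}\label{gsmall}
\g_2(T)\le L\alpha S_r(T)+L(\alpha)b(T).
\end{equation}
We combine Theorems \ref{Vlow} and \ref{Vup}, and choose $\alpha$ small in terms of $r$ and $\e$.

Let $r>1$, and take $T',T''$ from Lemma \ref{reduce}. Suppose that $Z$ satisfies \eqref{hypZ}, and \eqref{hypK} with $K\le L(r)$. Theorem \ref{Mup}, applied to a multiple of $T''$, and \eqref{subadd} give
\begin{equation}\label{Zbound}
\E\max_{t\in T}\langle t,Z\rangle\le(1+\e)\M_r(T'')+Cb(T)\le(1+\e)^2\M_r(T)+Cb(T).
\end{equation}
This applies to $Z=(X_i)$, since $\E e^{\lambda X_1}\le1+\lambda^2\E X_1^2e^{|X_1|}$ for $|\lambda|\le1$. In the other direction, $S_r(T'')\le S_r(T)+S_r(T')\le S_r(T)+Cb(T)$. So \eqref{subadd} and Theorem \ref{Mlow} give
\[
\M_r(T)\le(1+\e)\M_r(T'')+Cb(T)\le(1+\e)^2S_r(T)+Cb(T).\qedhere
\]
\end{proof}

\section{Corollaries}
We start with Gaussian processes.

\begin{defi}
Let
\[
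\Gamma(T)=\inf_\nu\max_{t\in T}\int_0^\infty-\log\Big(\int\exp\Big(-\frac{\|t-s\|_2^2}{2u^2}\Big)\,d\nu(s)\Big)\,du,
\]
where $\nu$ runs over the probability measures on $\R^n$.
\end{defi}

\begin{thm}
For every $\e>0$
\[
|g(T)-\Gamma(T)|\le\e g(T)+L(\e)b(T).
\]
Moreover, if a random vector $Z$ satisfies $\E e^{\langle a,Z\rangle}\le e^{\|a\|_2^2/2}$ for all $a\in\R^n$, then
\[
\E\max_{t\in T}\langle t,Z\rangle\le(1+\e)g(T)+L(\e)b(T).
\]
\end{thm}
\begin{proof}
A change of variables shows that $\Gamma=\sqrt2\M_2$. Taking $(g_i)$ independent of $Z$, we have
\[
\E\exp\Big(\frac\theta2\sum_{i\in I}Z_i^2\Big)=\E\exp\Big(\sqrt\theta\sum_{i\in I}g_iZ_i\Big)\le\E\exp\Big(\frac\theta2\sum_{i\in I}g_i^2\Big)=(1-\theta)^{-|I|/2}.
\]
Thus \eqref{Zbound} applies to $Z/\sqrt2$ with $r=2$, and
\[
\E\max_{t\in T}\langle t,Z\rangle\le(1+\e)^2\Gamma(T)+L(\e)b(T).
\]
This includes the case $Z=(g_i)$. Next, $\P(|g_1|>x)\ge e^{-(x+2)^2/2}$ for $x\ge0$. So for $r=2$ the r.v.\ $\sqrt2|X_1|$ is stochastically dominated by $|g_1|+2$, and \eqref{contr} gives $\sqrt2S_2(T)\le g(T)+2b(T)$. By Theorem \ref{main}, $\Gamma(T)\le(1+\e)g(T)+L(\e)b(T)$. Both assertions follow.
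\end{proof}

Everything in this theorem except $b(T)$ is invariant under rotations. The error term may therefore be computed in any orthonormal basis.

For $r\le1$ we obtain a deterministic form of Theorem \ref{bog}, with no condition on $b(T)$.

\begin{wn}
For $0<r\le1$
\[
\frac1{L(r)}\{\g_2(T)+V_r(T)\}\le S_r(T)\le L(r)\{\g_2(T)+V_r(T)\}.
\]
For $n\ge2$ the same holds with $\E_\pi\g_2(T_\pi)$ in place of $S_r(T)$.
\end{wn}
\begin{proof}
Combine Theorems \ref{Vlow}, \ref{Vup} and \ref{bog} with \eqref{gsmall} and $b(T)\le L(r)S_r(T)$.
\end{proof}

The recursion for $V_r$ can also be read as an algorithm. Let $T\subset\{0,1\}^n$. An \emph{online strategy} inspects the $X_i$ one at a time, in an order that may depend on the values already seen. After seeing $X_i$ it must fix $t_i$ for good, and it must end with $t\in T$. For downward-closed families and non-negative exponential values, Zhang \cite[Section 6.1]{ZH} showed that a strategy that is free to choose the order obtains a constant fraction of the maximum. For symmetric Weibull values with $r\le1$ the fraction tends to one as the family becomes rich.

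\begin{wn}
Let $0<r\le1$. Let $T\subset\{0,1\}^n$ have at least two points, each with at most $k$ non-zero coordinates. There is an online strategy whose outcome $\tau$ satisfies, for every $\e>0$,
\[
\E X_\tau\ge\Big(1-\e-\frac{L(r,\e)\,k}{\log|T|}\Big)\E\max_{t\in T}X_t .
\]
\end{wn}
\begin{proof}
Let $A\subset T$ with $|A|\ge2$. By monotonicity, the maximum defining $V_r(A)$ is attained at $A'=A\cap\{t_i=0\}$, $A''=A\cap\{t_i=1\}$ and $\delta=1$, for some $i$. Inspect $X_i$. Move to $A''$ if $V_r(A'')+X_i>V_r(A')$, and to $A'$ otherwise. Start from $A=T$ and continue until one point is left. No coordinate is used twice. The remaining decisions are forced and contribute mean zero. By induction $\E X_\tau=V_r(T)$.

Since $b(T)\le k$, by Theorems \ref{main} and \ref{Vlow} it is enough to show that $V_r(T)\ge\frac12\log|T|$. Let $p\le\frac12$. Given $X_1>x_p$, the r.v.\ $X_1^r$ has mean $1+\log\frac1{2p}$. So by Jensen's inequality
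\[
\E X_1\1_{\{X_1>x_p\}}\ge p\Big(1+\log\frac1{2p}\Big)^{1/r}\ge\frac12\eta(p).
\]
The outer terms are unchanged under $p\mapsto1-p$. The bound now follows by induction from \eqref{split} with $p=|A''|/|A|$.
\end{proof}

\end{document}
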